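\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Minimax limits of policy equivalence of Q-functions\\ for multi-stage treatment regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\gamma$-power divergence determines a Q-function up to policy equivalence, that is, up to a positive factor depending on the history. We ask how much such equivalence classes can do for backward induction. Consider $n$ trajectories from a uniformly randomized $T$-stage trial with nonnegative outcomes whose total is at most $B>1$, Q-functions with values in $[\kappa,1]$, and a log-linear treatment effect of fixed dimension at the first stage. Suppose that the classes of all later stages are known exactly. For $T$ at least a constant times $\log^2n$, the minimax regret is of order $n^{-1/2}$ if $\kappa>1/2$, of order $(\log n/n)^{1/2}$ if $\kappa=1/2$, and of order $n^{-\kappa}$ if $\kappa<1/2$. For $\kappa<1/2$ we also determine the minimax regret for every pair $(n,T)$, up to powers of $\log n$. The lower bounds apply to all procedures, and remain valid when the later classes have to be estimated. In contrast, known differences of the Q-functions give the rate $n^{-1/2}$ for every $\kappa$, uniformly in $T$.
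\end{abstract}

\section{Introduction}\label{sec1}

The best treatment at a given history depends only on how the values of the Q-function compare across treatments. Much of the theory of dynamic treatment regimes therefore models this comparison and leaves the baseline unspecified, cf.\ Murphy \cite{murphy} and Robins \cite{robins04}. Eguchi \cite{eguchi} gives the idea a geometric form. Two Q-functions are called policy-equivalent if their ratio depends on the history alone, and the $\gamma$-power divergence vanishes exactly on such pairs. For a single stage, the minimum $\gamma$-power divergence estimator ($\gamma$-MDE) is shown to be consistent whatever the baseline. For several stages it is proposed to apply the method backwards in time, and the choice of $\gamma$ is left open.

Backward induction needs more than a comparison, however. The Q-function at one stage is an average of the optimal values at the next, and these values contain the factor that policy equivalence discards. This paper measures the resulting loss. We grant the statistician the best output that the method could deliver at the later stages, namely their exact equivalence classes, and determine how well the first treatment can then be chosen.

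The answer depends on the ratio $\kappa$ of the lower bound to the upper bound of the Q-functions. In a uniformly randomized trial with bounded outcomes and a log-linear first stage, the root-$n$ rate holds uniformly in the number of stages if and only if $\kappa>1/2$. Below this threshold the best such rate is $n^{-\kappa}$. For a binary outcome with Q-functions between $0.2$ and $0.8$, for instance, it is $n^{-1/4}$. No power index, divergence or estimator of the baseline improves on this. We further find, up to logarithms, the whole passage from $n^{-1/2}$ to $n^{-\kappa}$ as the number of stages grows.

Let us place this among earlier results. A model for the equivalence classes is a multiplicative structural nested mean model, and the device of dividing the outcome by the later treatment effects is due to Robins \cite{robins94,robins04}, cf.\ Vansteelandt \& Joffe \cite{vj} and Wallace et al.\ \cite{wallace}. Wang et al.\ \cite{wrr} study how such effects constrain the baseline when the outcome is binary. In reinforcement learning, lower bounds exponential in the horizon are known for off-policy evaluation, cf.\ Li et al.\ \cite{lms}, Jiang \& Li \cite{jl} and, under linear Q-functions, Wang et al.\ \cite{wfk}. They can be avoided in Markov models with bounded marginal density ratios, cf.\ Xie et al.\ \cite{xie} and Kallus \& Uehara \cite{ku}. Our upper bounds assume neither the Markov property nor such ratios. We know of no earlier determination of minimax rates over long horizons when the multiplicative effects are given.

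Two ideas are borrowed from analysis. The product of the inverse treatment effects turns out to be a martingale analogue of a Muckenhoupt $A_1$ weight with constant $1/\kappa$, and its tail exponent $1/(1-\kappa)$ is the critical exponent of Bojarski et al.\ \cite{bsw}, cf.\ Nikolidakis \cite{niko}. The potential used for finite horizons is modeled on the formula of Hopf \cite{hopf} for Hamilton--Jacobi equations. It is also well known that heavy tails slow down the estimation of a mean, cf.\ Devroye et al.\ \cite{devroye}. That fact gives no lower bound here, since the statistician sees whole trajectories and has many unbiased estimators to choose from. The main task is to construct nearly indistinguishable trials whose later Q-functions are exactly policy-equivalent.

Section \ref{sec2} formulates the minimax problem. Sections \ref{sec3} and \ref{sec4} prepare the upper and lower bounds, respectively. The main theorems are in Section \ref{sec5}, for long horizons, and Section \ref{sec6}, for arbitrary horizons. Section \ref{sec7} makes a comparison with the additive model, and Section \ref{sec8} comments on the scope of the results.

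\section{Framework}\label{sec2}

Let $(X_1,A_1,Y_1,\ldots,X_T,A_T,Y_T)$, $T\ge2$, be a trajectory of covariates, treatments and outcomes, and let $H_t=(X_1,A_1,\ldots,A_{t-1},X_t)$ be the history. The covariate spaces are arbitrary. Each $A_t$ is uniform on ${\cal A}=\{0,\ldots,m-1\}$, $m\ge2$, and independent of the past. With $V_{T+1}=0$, put
\[
Q_t(h,a)=\E[Y_t+V_{t+1}(H_{t+1})\mid H_t=h,A_t=a],\qquad V_t(h)=\max_{a\in\cal A}Q_t(h,a).
\]
When no argument is shown, $Q_t$ and $V_t$ stand for $Q_t(H_t,A_t)$ and $V_t(H_t)$. We fix $0<\kappa<1<B$ and assume
\begin{equation}\label{bounds}
Y_t\ge0,\qquad \sum_{t=1}^TY_t\le B,\qquad \kappa\le Q_t(h,a)\le1 .
\end{equation}
A binary final outcome with Q-functions in $[q_-,q_+]\subset(0,1)$ takes this form after division by $q_+$, with $\kappa=q_-/q_+$. At the first stage we assume the linear version of the semiparametric model of \cite{eguchi},
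\begin{equation}\label{model}
Q_1(x,a)=\exp\{f(x)+\psi_0^\top G(x,a)\},
\end{equation}
where the $\mathbb R^d$-valued function $G$ is known, and $f$ and $\psi_0$ are unknown. The regret of a first-stage policy $\cal D$ is
\[
\Reg({\cal D})=\E[V_1(X_1)-Q_1(X_1,{\cal D}(X_1))].
\]
Any regime starting with $\cal D$ loses at least this much value, and exactly this much if it continues optimally.

Following \cite{eguchi}, $Q$ and $Q'$ are policy-equivalent if $Q'(h,a)=\eta(h)Q(h,a)$ for some $\eta>0$. The class of $Q_t$ thus carries the same information as
\[
\rho_t(h,a)=Q_t(h,a)/V_t(h)\in[\kappa,1].
\]
Under a model $Q_t=\exp\{f_t(h)+g_t(h,a,\psi_t)\}$, the true value of $\psi_t$ determines $\rho_t$.

\begin{definition}\label{def1}
An oracle procedure receives $n$ independent trajectories, the constants $\kappa,B$, and the functions $G,\rho_2,\ldots,\rho_T$, and returns a first-stage policy $\hat{\cal D}$, possibly at random. The minimax regret is
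\[
{\cal R}(n,T)=\inf\ \sup\ \E[\Reg(\hat{\cal D})],
\]
with the infimum over oracle procedures and the supremum over $T$-stage trials satisfying \eqref{bounds} and \eqref{model}.
\end{definition}

An oracle procedure knows the optimal policies of stages $2,\ldots,T$. Since it may ignore what it is told, a lower bound on ${\cal R}(n,T)$ also holds for Q-learning, for the backward $\gamma$-MDE and for every other method. Throughout, $n\ge3$. The letters $c$ and $C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $(\kappa,B,m,d)$.

\section{Estimation from pseudo-outcomes}\label{sec3}

A pseudo-outcome is a bounded variable $Z\ge0$, computable from a trajectory and the information given to the procedure, such that $\E[Z\mid X_1,A_1]=Q_1$. The later classes provide a large family of them.

\begin{proposition}\label{prop1}
For $t\ge2$ let $w_t(h,a)>0$ satisfy $m^{-1}\sum_aw_t(h,a)\rho_t(h,a)=1$. Put $W_1=1$ and $W_t=W_{t-1}w_t(H_t,A_t)$. Then
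\begin{equation}\label{pseudo}
Z=\sum_{t=1}^TW_tY_t
\end{equation}
is a pseudo-outcome.
\end{proposition}
\begin{proof}
The variable is bounded because $w_t\le m/\kappa$. For $t\ge2$,
\[
\E[W_t(Y_t+V_{t+1})\mid H_t]=\E[W_tQ_t\mid H_t]=W_{t-1}V_t .
\]
Hence $W_tY_t$ and $W_{t-1}V_t-W_tV_{t+1}$ have the same conditional mean given $(X_1,A_1)$. Summation gives $\E[Z\mid X_1,A_1]=\E[Y_1+V_2\mid X_1,A_1]=Q_1$.
\end{proof}

The choice $w_t=1/\rho_t$ is that of Robins. A different choice will be needed in Section \ref{sec6}.

We use a pseudo-outcome in two ways. Let ${\cal D}_\psi(x)$ be the smallest maximizer of $\psi^\top G(x,a)$ in $a$. Value search, cf.\ Zhao et al.\ \cite{zhao}, returns a policy ${\cal D}_\psi$, $\psi\in\mathbb R^d$, maximizing $\sum_iZ_i\,\I(A_{1i}={\cal D}_\psi(X_{1i}))$. For $\gamma\ne-1,0$, the $\gamma$-MDE $\hat\psi_\gamma$ minimizes
\[
L_\gamma(\psi)=\frac mn\sum_{i=1}^nZ_i\,\chi(\pi_\psi(X_{1i},A_{1i}))
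\]
over a set $\Psi$, where
\[
\chi(u)=-\frac1\gamma u^{\frac\gamma{1+\gamma}},\qquad
\pi_\psi(x,a)=\frac{\exp\{(1+\gamma)\psi^\top G(x,a)\}}{\sum_{a'}\exp\{(1+\gamma)\psi^\top G(x,a')\}}.
\]
This is the loss function of \cite{eguchi} with $Z$ as the outcome. Both methods are controlled by
\[
e_n(Z)=\frac1n\,\E\Big[\Big(\sum_{i=1}^nZ_i^2\Big)^{1/2}\Big].
\]

\begin{proposition}\label{prop2}
Let $Z$ be a pseudo-outcome.

{\rm(i)} Value search satisfies $\E[\Reg(\hat{\cal D})]\le Ce_n(Z)$.

{\rm(ii)} Suppose that $\|G\|\le1$, that $\Psi$ is compact and convex with $\psi_0\in\Psi$, and that for some $\nu>0$ and all $u\in\mathbb R^d$,
\[
\E\sum_a\big[u^\top\{G(X_1,a)-G(X_1,0)\}\big]^2\ge\nu\|u\|^2 .
\]
Then $\E\|\hat\psi_\gamma-\psi_0\|$ and $\E[\Reg({\cal D}_{\hat\psi_\gamma})]$ are at most $Ce_n(Z)$, where $C$ may also depend on $(\gamma,\Psi,\nu)$.
\end{proposition}
\begin{proof}
We use the following maximal inequality, under the usual measurability conventions \cite[Theorem 2.14.1]{vw}. Suppose that a class $\cal F$ with envelope $F$ is covered by $(A/\epsilon)^v$ balls of $L^2(\mu)$-radius $\epsilon\|F\|_{L^2(\mu)}$, for all $0<\epsilon<1$ and all finitely supported probabilities $\mu$ with $\|F\|_{L^2(\mu)}>0$. Then, with $\PP_n$ the empirical measure,
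\begin{equation}\label{maximal}
\E\sup_{g\in\cal F}|\PP_ng-\E g|\le C(A,v)\,e_n(F).
\end{equation}

(i) The sets $\{(x,a):a={\cal D}_\psi(x)\}$ are described by at most $m^2$ linear inequalities in $\psi$, so their VC dimension is bounded in terms of $m$ and $d$. The covering bound for VC classes \cite[Theorem 2.6.4]{vw}, applied to the measure proportional to $Z^2d\mu$, shows that \eqref{maximal} holds for the functions $mZ\,\I(A_1={\cal D}_\psi(X_1))$ with $F=mZ$. Their means are $\E[Q_1(X_1,{\cal D}_\psi(X_1))]$. Since ${\cal D}_{\psi_0}$ is optimal, the regret is at most twice the supremum in \eqref{maximal}.

(ii) Let $L(\psi)=\E[L_\gamma(\psi)]=\E\sum_aQ_1(X_1,a)\chi(\pi_\psi(X_1,a))$. On $\Psi$ the probabilities $\pi_\psi$ are bounded away from zero, and $\chi''(u)=(1+\gamma)^{-2}u^{-(2+\gamma)/(1+\gamma)}\ge c$ on their range. The product $Q_1(x,a)\chi'(\pi_{\psi_0}(x,a))$ does not depend on $a$, so the linear term in Taylor's formula sums to zero. Thus
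\[
L(\psi)-L(\psi_0)\ge c\,\E\sum_a\{\pi_\psi(X_1,a)-\pi_{\psi_0}(X_1,a)\}^2\ge c\|\psi-\psi_0\|^2 .
\]
The last step holds because $\log\{\pi_\psi(x,a)/\pi_\psi(x,0)\}=(1+\gamma)\psi^\top\{G(x,a)-G(x,0)\}$ is a Lipschitz function of $\pi_\psi(x,\cdot)$ on this range. From $L_\gamma(\hat\psi_\gamma)\le L_\gamma(\psi_0)$ and the mean value theorem for $L-L_\gamma$, we obtain
\[
c\|\hat\psi_\gamma-\psi_0\|\le\sup_{\psi\in\Psi}\|\nabla L_\gamma(\psi)-\nabla L(\psi)\|.
\]
Each coordinate of $Z\nabla_\psi\chi(\pi_\psi)$ is bounded by $CZ$ and is Lipschitz in $\psi$ with constant $CZ$. Hence \eqref{maximal} bounds the mean of the right side by $Ce_n(Z)$. Finally, $Q_1\le1$ gives $V_1-Q_1\le\log V_1-\log Q_1$, so that $\Reg({\cal D}_\psi)\le2\|\psi-\psi_0\|$.
\end{proof}

\section{Policy-equivalent pairs of trials}\label{sec4}

All our lower bounds come from one construction. It describes stages $2,\ldots,T$ under two laws, indexed by $i=0,1$.

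\begin{definition}\label{def2}
An equivalent pair consists of two controlled Markov chains with a common state space, a common initial state $X_2=z_0$, and functions $v^i$ from the states to $[\kappa,1]$, as follows.

{\rm(a)} There is an absorbing state $\dagger$ with $v^0(\dagger)=v^1(\dagger)=\kappa$.

{\rm(b)} Treatment $0$ leaves the state unchanged. Any other treatment moves a state $z$ to a successor $z^+$ with probability $s^i(z)$, and to $\dagger$ otherwise. For a number $\rho(z)\le1$ common to both laws,
\begin{equation}\label{balance}
s^i(z)v^i(z^+)+\{1-s^i(z)\}\kappa=\rho(z)v^i(z),\qquad i=0,1 .
\end{equation}
Here $z^+$, $s^i(z)$ and $\rho(z)$ may depend on the stage. At an absorbing state, $z^+=z$ and $s^i(z)=\rho(z)=1$.

{\rm(c)} The outcomes before stage $T$ vanish. The last treatment produces a state $X_{T+1}$, and $Y_T\in\{0,B\}$ is then drawn with mean $v^i(X_{T+1})$.

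The pair has gap $\delta$ if $v^0(z_0)=1$ and $v^1(z_0)=1-\delta$. We write $\rm KL$ for the Kullback--Leibler divergence of law $0$ relative to law $1$ for $(X_2,A_2,\ldots,A_T,X_{T+1},Y_T)$.
\end{definition}

The next statement is an application of Le Cam's two-point method, cf.\ \cite{tsybakov}.

\begin{proposition}\label{prop3}
If an equivalent pair has gap $\delta>0$ and ${\rm KL}\le1/(2n)$, then ${\cal R}(n,T)\ge\delta/8$. Moreover, every estimator of $\psi_0$ with the same information has worst-case mean absolute error at least $\delta/4$.
\end{proposition}
\begin{proof}
By \eqref{balance} and backward induction, $Q_t(z,0)=V_t(z)=v^i(z)$ and $Q_t(z,a)=\rho(z)v^i(z)$ for $a\ne0$. These values lie in $[\kappa,1]$, since the left side of \eqref{balance} does. The ratios $\rho_t$ are the same under both laws.

Let $X_1$ be constant. Let $A_1=0$ lead to a new absorbing state with mean outcome $1-\delta/2$ under both laws, and let $A_1\ne0$ lead to $z_0$. Then \eqref{bounds} holds, and so does \eqref{model} with the single feature $G(x,a)=\I(a\ne0)$, padded with zeros if $d>1$.

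The divergence between the two laws of the sample is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The decision $A_1=0$ has regret $\delta/2$ under law $0$, and any other decision has regret $\delta/2$ under law $1$. The two error probabilities add up to at least $1/2$, which gives the first claim. The two values of $\psi_0$ differ by $-\log(1-\delta)\ge\delta$, so the two mean absolute errors add up to at least $\delta/2$.
\end{proof}

The divergence of a Bernoulli law with mean $u$ relative to one with mean $u'$ is at most $(u-u')^2/\{u'(1-u')\}$. In the chain rule for $\rm KL$, the final outcome therefore contributes at most
\begin{equation}\label{terminal}
C_0\,\E_0\big[\{v^0(X_{T+1})-v^1(X_{T+1})\}^2\big],\qquad C_0=\frac1{\kappa(B-1)},
\end{equation}
where $\E_0$ is the expectation under law $0$.

\section{Long horizons}\label{sec5}

Define
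\[
b(n)=\begin{cases}n^{-1/2}&\text{if }\kappa>1/2,\\ (\log n/n)^{1/2}&\text{if }\kappa=1/2,\\ n^{-\kappa}&\text{if }\kappa<1/2.\end{cases}
\]

\begin{theorem}\label{thm1}
There are positive constants $c,C,C_1$, depending only on $(\kappa,B,m,d)$, such that
\[
{\cal R}(n,T)\le Cb(n)\quad\text{for all }T\ge2,\qquad
{\cal R}(n,T)\ge cb(n)\quad\text{for all }T\ge C_1\log^2n .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Take $w_t=1/\rho_t$ in \eqref{pseudo} and write $W=W_T$. Then $1=W_1\le\cdots\le W_T$ and $Z\le BW$. The process $M_t=W_tQ_t$ equals $W_{t-1}V_t$ for $t\ge2$. It is a supermartingale for the filtration generated by $(H_t,A_t)$, because $Y_t\ge0$ gives
\[
\E[M_{t+1}\mid H_t,A_t]=W_t\,\E[V_{t+1}\mid H_t,A_t]\le W_tQ_t .
\]
Fix $u\ge1$. On the event $\{W>u\}$, the first stage $t$ with $W_t>u$ has $M_t=W_{t-1}V_t\le u$. Since $M_T\ge\kappa W$, optional stopping yields
\begin{equation}\label{reverse}
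\kappa\,\E[W\I(W>u)]\le u\,\PP(W>u).
\end{equation}
Let $p=1/(1-\kappa)$ and $\Phi(u)=\E(W-u)_+$, so that $\Phi'(u)=-\PP(W>u)$ almost everywhere. Inequality \eqref{reverse} says that $(p-1)\Phi(u)\le u\,\PP(W>u)$. Hence $\Phi(1)\le1/(p-1)$, and $u^{p-1}\Phi(u)$ is nonincreasing on $[1,\infty)$. Using also $\PP(W>2u)\le\Phi(u)/u$, we get
\[
\Phi(u)\le Cu^{1-p},\qquad \PP(W>u)\le Cu^{-p}\qquad(u\ge1).
\]
Split $W=\min(W,u)+(W-u)_+$. The triangle and Jensen inequalities give
\[
e_n(Z)\le B\Big\{\frac1n\int_0^u2y\,\PP(W>y)\,dy\Big\}^{1/2}+B\Phi(u).
\]
Take $u=n^{1-\kappa}$, so that $\Phi(u)\le Cn^{-\kappa}$. The integral is at most $C$, $C\log n$ or $Cn^{1-2\kappa}$ according as $\kappa>1/2$, $\kappa=1/2$ or $\kappa<1/2$. Thus $e_n(Z)\le Cb(n)$, and Proposition \ref{prop2}(i) applies.

\medskip
\emph{Lower bound for $\kappa>1/2$.} Let $z_0$ be absorbing and take $\delta=\min\{1-\kappa,(2C_0n)^{-1/2}\}$. Then \eqref{terminal} and Proposition \ref{prop3} give the claim.

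\medskip
\emph{A chain for $\kappa\le1/2$.} Put
\[
\ell=\max\{3,\log(4(C_0+1)n)\},\qquad \epsilon=1/\ell,\qquad J=\lceil\ell^2\rceil ,
\]
and choose $C_1$ so that $T\ge C_1\log^2n$ implies $T-1\ge4J$. The states are $0,\ldots,J$ and $\dagger$. We start at $z_0=0$, the state $J$ is absorbing, and $j^+=j+1$ for $j<J$. Set $v^0(j)=1$ for $0\le j\le J$, and for $j<J$ set
\[
s^0(j)=s:=1-\epsilon,\qquad \rho(j)=\rho:=\kappa+(1-\kappa)s .
\]
Then \eqref{balance} holds for $i=0$. Let $\mu=\rho/s=1+\kappa/(\ell-1)$, and let $K$ be the number of nonzero treatments at stages $2,\ldots,T$. We have
\begin{equation}\label{three}
s^J\le e^{-\ell},\qquad \mu^J\le e^{\kappa(\ell+2)},\qquad \PP(K<J)\le e^{-J/2}\le e^{-\ell}.
\end{equation}
The second bound uses $(\ell^2+1)/(\ell-1)\le\ell+2$. The third is Hoeffding's inequality, since $K$ stochastically dominates a binomial variable with parameters $4J$ and $1/2$. It remains to define law $1$, for which we write $v^1(j)=1-\delta_j$.

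\medskip
\emph{Lower bound for $\kappa<1/2$.} Take $s^1(j)=s$ and $\delta_j=(1-\kappa)\mu^{j-J}$. Then $v^1\in[\kappa,1]$, and \eqref{balance} follows from $s\delta_{j+1}=\rho\delta_j$. The two laws differ only in the final outcome, and only if $X_{T+1}\ne\dagger$. By \eqref{terminal} and \eqref{three},
\[
{\rm KL}\le C_0\{s^J+\PP(K<J)\}\le2C_0e^{-\ell}\le\frac1{2n}.
\]
The gap is $\delta_0\ge(1-\kappa)e^{-\kappa(\ell+2)}\ge cn^{-\kappa}$, and Proposition \ref{prop3} applies.

\medskip
\emph{Lower bound for $\kappa=1/2$.} To gain the logarithm, we spread the perturbation over all the moves. Put $\eta=e^{-(\ell+2)/2}/(8\sqrt\ell)$ and
\[
\delta_j=\eta\epsilon(J-j)\mu^j,\qquad s^1(j)=s-\frac{\rho\eta\epsilon\mu^j}{1/2-\delta_{j+1}} .
\]
By \eqref{three}, $\eta\mu^J\le1/8$. Also $\mu^k\ge1+k\epsilon/2$, whence $0\le\delta_j\le1/4$. It follows that
\[
0\le s-s^1(j)\le4\eta\epsilon\mu^j\le\epsilon/2,\qquad 1/2\le s^1(j)\le1-\epsilon .
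\]
Equation \eqref{balance} holds because
\[
s^1(j)(\tfrac12-\delta_{j+1})+\tfrac12=\rho-s\delta_{j+1}-\rho\eta\epsilon\mu^j=\rho(1-\delta_j).
\]
The move out of state $j$ is attempted at most once, and under law $0$ with probability at most $s^j$. Its conditional divergence is at most $(4\eta\epsilon\mu^j)^2/(\epsilon/2)=32\eta^2\epsilon\mu^{2j}$. Since
\[
s\mu^2=1+\frac{\epsilon^2}{4(1-\epsilon)}\le1+\frac{\epsilon^2}2
\]
and $J\le2\ell^2$, we have $(s\mu^2)^j\le e$ for $j\le J$. The moves thus contribute at most $32e\eta^2\epsilon J\le64e\eta^2\ell\le e^{-\ell}$ to $\rm KL$. As $\delta_J=0$, the final means differ only if $K<J$. Therefore ${\rm KL}\le(1+C_0)e^{-\ell}\le1/(2n)$. The gap is $\delta_0\ge\eta\ell\ge c(\log n/n)^{1/2}$, and Proposition \ref{prop3} finishes the proof.
\end{proof}

The trials in this proof are small. They are Markov chains with $O(\log^2n)$ states and a two-valued outcome. At every stage $t\ge2$ they obey the log-linear model with
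\[
g_t(h,a,\psi_t)=\psi_t\,\I(a\ne0)\,\I(x_t\in\{0,\ldots,J-1\})
\]
and the same known scalar $\psi_t=\log\rho$. The slow rate is therefore caused by the baseline alone.

The next result shows that, as far as this rate is concerned, the choice of the power index does not matter.

\begin{corollary}\label{cor1}
Fix $\gamma\ne-1,0$ and take $w_t=1/\rho_t$ in \eqref{pseudo}. Under the assumptions of Proposition \ref{prop2}{\rm(ii)}, the mean error and the expected regret of the $\gamma$-MDE are $O(b(n))$ uniformly in $T$. For $T\ge C_1\log^2n$, no procedure has a smaller worst-case order for either quantity, already for $d=1$, $G(x,a)=\I(a\ne0)$ and $\Psi=[\log\kappa,-\log\kappa]$.
\end{corollary}
\begin{proof}
The first assertion follows from Proposition \ref{prop2}(ii) and the bound $e_n(Z)\le Cb(n)$. The trials of Proposition \ref{prop3} have the stated form and satisfy the assumptions with $\nu=1$, which gives the second.
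\end{proof}

\section{Arbitrary horizons}\label{sec6}

In this section $\kappa<1/2$. We determine how the rate deteriorates as $T$ increases. For $0<\theta<1$ and $r>1$ let
\[
\varphi_\theta(r)=\theta(1-\theta)^{r-1}\frac{r^r}{(r-1)^{r-1}} .
\]
Apply the inequality between the arithmetic and geometric means to $r\theta$ and $r(1-\theta)s/(r-1)$, with weights $1/r$ and $1-1/r$. This gives
\begin{equation}\label{amgm}
\{\theta+(1-\theta)s\}^rs^{1-r}\ge\varphi_\theta(r)\qquad(s>0),
\end{equation}
with equality at $s=\theta(r-1)/(1-\theta)$. Taking $s=1$ shows that $\varphi_\theta\le1$. On the interval $I=[2,1/\kappa]$ define
\[
\lambda(r)=\frac{1+(m-1)\varphi_\kappa(r)}m,\qquad \omega(r)=-\log\lambda(r),\qquad \Delta(r)=\log\frac{r(1-\kappa)}{r-1}.
\]

\begin{proposition}\label{prop4}
On $I$ we have $0\le-\omega'\le\Delta\le\log2$, and $\omega''\ge\sigma$ for some $\sigma=\sigma(\kappa,m)>0$. The functions $\omega$, $\omega'$ and $\Delta$ vanish at $1/\kappa$.
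\end{proposition}
\begin{proof}
Write $\varphi=\varphi_\kappa$. Direct calculation gives $\varphi(1/\kappa)=1$ and $\varphi'=\varphi\Delta$, and $\Delta$ decreases on $I$ from $\log(2-2\kappa)$ to $0$. Since $-\omega'=(m-1)\varphi\Delta/\{1+(m-1)\varphi\}$, only the bound on $\omega''$ remains. By the Cauchy--Schwarz inequality,
\[
0\le\Delta(r)<\int_{r-1}^r\frac{du}u\le\frac1{\sqrt{r(r-1)}} .
\]
Hence $\varphi''=\varphi\,[\Delta^2-1/\{r(r-1)\}]<0$. So $\omega''=(\lambda'/\lambda)^2-\lambda''/\lambda$ is positive and continuous on the compact set $I$.
\end{proof}

\begin{theorem}\label{thm2}
Let $\kappa<1/2$ and
\[
b(n,T)=\min_{2\le r\le1/\kappa}\big\{n\,\lambda(r)^{T-1}\big\}^{-1/r}.
\]
Then, for all $n\ge3$ and $T\ge2$,
\[
c\,(\log n)^{-C}\,b(n,T)\le{\cal R}(n,T)\le C(\log n)^2\,b(n,T).
\]
\end{theorem}
\begin{proof}
Proposition \ref{prop4} gives $\omega(r)\ge\sigma(1/\kappa-r)^2/2$. Consequently
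\[
\log\big[n^\kappa\{n\lambda(r)^{T-1}\}^{-1/r}\big]
=\frac{(T-1)\omega(r)-\kappa(1/\kappa-r)\log n}r\ge-\frac{\kappa^2\log^2n}{4\sigma(T-1)} .
\]
Together with the choice $r=1/\kappa$, this shows that
\begin{equation}\label{saturate}
\exp\Big\{-\frac{\kappa^2\log^2n}{4\sigma(T-1)}\Big\}\le n^\kappa b(n,T)\le1 .
\end{equation}
Thus Theorem \ref{thm1} covers $T\ge C_1\log^2n$. For smaller $T$ it suffices to prove
\begin{equation}\label{polyT}
c\,T^{-1/(2\sigma)}b(n,T)\le{\cal R}(n,T)\le CT\,b(n,T).
\end{equation}

\medskip
\emph{Upper bound.} Fix $r\in I$, and put $q=r/(r-1)\in(1,2]$ and $\theta=(1-1/T)\kappa$. At a given stage $t\ge2$ and history, both omitted from the notation, define
\[
s(a)=\frac{\rho(a)-\theta}{1-\theta},\qquad N=\frac1m\sum_a\rho(a)^rs(a)^{1-r},\qquad w(a)=\frac1N\Big\{\frac{\rho(a)}{s(a)}\Big\}^{r-1}.
\]
Here $s(a)>0$ since $\rho(a)\ge\kappa>\theta$. These weights satisfy the condition of Proposition \ref{prop1}, and $m^{-1}\sum_aw(a)^qs(a)=N^{1-q}$. An optimal treatment contributes $1$ to the sum defining $N$. By \eqref{amgm}, every other treatment contributes at least $\varphi_\theta(r)\ge(1-1/T)\varphi_\kappa(r)$. Hence
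\[
N^{1-q}\le\Lambda:=\{(1-1/T)\lambda(r)\}^{1-q},\qquad\Lambda\ge1 .
\]
Moreover, as $V_t\le1$,
\[
s(a)(V_t-\theta)-\{\rho(a)V_t-\theta\}=\frac{\theta\{1-\rho(a)\}(1-V_t)}{1-\theta}\ge0 .
\]
Combining these facts, we obtain
\[
\E[W_t^q(Q_t-\theta)\mid H_t]\le\Lambda W_{t-1}^q(V_t-\theta).
\]
Let $S_t=\E[\sum_{j<t}W_j^qY_j+W_t^q(Q_t-\theta)]$. Then $S_1\le1$, and the last inequality and the definition of $Q_{t-1}$ give $S_t\le\Lambda S_{t-1}$. Since $Q_T-\theta\ge Q_T/T$, H\"older's inequality yields
\[
\E[Z^q]\le B^{q-1}\,\E\sum_{t=1}^TW_t^qY_t\le B^{q-1}TS_T\le B^{q-1}T\Lambda^{T-1}.
\]
Finally, $q\le2$ and $(1-1/T)^{T-1}\ge1/e$, so
\[
e_n(Z)\le n^{-1}(n\E[Z^q])^{1/q}\le(eB)^{1/2}\,T\,\{n\lambda(r)^{T-1}\}^{-1/r}.
\]
We minimize over $r$ and apply Proposition \ref{prop2}(i).

\medskip
\emph{Lower bound.} We build an equivalent pair in which the treatment effect is adapted to the state and to the remaining time. For integers $k\ge0$ and real $x$ let
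\[
U_k(x)=\min_{r\in I}\{rx+k\omega(r)\}.
\]
For $k\ge1$ the minimizer $r_k(x)$ is unique by Proposition \ref{prop4}. The states are $\dagger$ and the numbers $x\ge-\log2$, with
\[
v^0(x)=1,\qquad v^1(x)=1-\tfrac12(1-\kappa)e^{-x}\in[\kappa,1].
\]
At stage $t$, when $k=T-t+1$ treatments remain, take $r=r_k(x)$ and
\[
\rho(x)=\kappa r,\qquad s^0(x)=s^1(x)=s:=\frac{\kappa(r-1)}{1-\kappa},\qquad x^+=x-\Delta(r).
\]
Both $\rho(x)$ and $s$ lie in $(0,1]$. If $x\le0$, then $r_k(x)=1/\kappa$ and $x^+=x$. If $x>0$, then $x^+>-\log2$. So the chain stays in the state space. Since $\rho(x)=\kappa+(1-\kappa)s=se^{\Delta(r)}$, equation \eqref{balance} holds for both laws. The equality case of \eqref{amgm} gives
\begin{equation}\label{equality}
se^{r\Delta(r)}=\varphi_\kappa(r).
\end{equation}

We claim that, for $x'\in\{x,x^+\}$,
\begin{equation}\label{onestep}
U_{k-1}(x')\ge rx'+(k-1)\omega(r)-\frac1{2\sigma k}.
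\end{equation}
Write $ux'+(k-1)\omega(u)=F_1(u)+F_2(u)$, where $F_1(u)=ux+k\omega(u)$ and $F_2(u)=u(x'-x)-\omega(u)$. As $r$ minimizes $F_1$ on $I$ and $F_1''\ge\sigma k$, we have $F_1(u)\ge F_1(r)+\sigma k(u-r)^2/2$ on $I$. Proposition \ref{prop4} gives $|F_2'|\le\log2<1$, so $F_2(u)\ge F_2(r)-|u-r|$. Adding the two bounds and minimizing over $u$ proves \eqref{onestep}.

Put $\Phi_k(x)=e^{-U_k(x)}$ and $\Phi_k(\dagger)=0$. By \eqref{equality} and \eqref{onestep},
\begin{align*}
\E_0[\Phi_{k-1}(X_{t+1})\mid X_t=x]
&\le e^{1/(2\sigma k)}e^{-rx-(k-1)\omega(r)}\,\frac{1+(m-1)se^{r\Delta(r)}}m\\
&=e^{1/(2\sigma k)}\Phi_k(x).
\end{align*}
We iterate this, using $\sum_{k=1}^{T-1}1/k\le2\log T$. The two laws have the same moves, and $\{v^0(x)-v^1(x)\}^2\le e^{-2x}\le\Phi_0(x)$. Hence \eqref{terminal} gives
\[
{\rm KL}\le C_0\,\E_0[\Phi_0(X_{T+1})]\le C_0T^{1/\sigma}e^{-U_{T-1}(z_0)}.
\]
Now let $n'=2(C_0+1)T^{1/\sigma}n$ and start the chain at
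\[
z_0=-\log b(n',T)=\max_{r\in I}\frac{\log n'-(T-1)\omega(r)}r\ge\kappa\log n'>0 .
\]
Then $U_{T-1}(z_0)\ge\log n'$, so ${\rm KL}\le1/(2n)$. The gap is
\[
\tfrac12(1-\kappa)\,b(n',T)\ge\tfrac12(1-\kappa)(n/n')^{1/2}\,b(n,T).
\]
Proposition \ref{prop3} gives the left inequality of \eqref{polyT}.
\end{proof}

The transition takes place for $T$ of order $\log n$, where the exponent can be read off exactly.

\begin{corollary}\label{cor2}
Let $\kappa<1/2$. If $n\to\infty$ and $T/\log n\to\tau\in[0,\infty)$, then ${\cal R}(n,T)=n^{-\alpha(\tau)+o(1)}$, where
\[
\alpha(\tau)=\max_{r\in I}\frac{1-\tau\omega(r)}r .
\]
For $\tau\le\tau_0:=1/\{\omega(2)-2\omega'(2)\}$,
\[
\alpha(\tau)=\frac12-\frac\tau2\log\frac m{1+4\kappa(1-\kappa)(m-1)} .
\]
For $\tau>\tau_0$ the maximizer is the unique root in $(2,1/\kappa)$ of $\tau\{\omega(r)-r\omega'(r)\}=1$. We have $\alpha(\tau)>\kappa$ for every finite $\tau$, and $\alpha(\tau)\to\kappa$ as $\tau\to\infty$.
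\end{corollary}
\begin{proof}
We have $b(n,T)=n^{-\alpha((T-1)/\log n)}$, and $\alpha$ is continuous. The derivative in $r$ of the maximized function is $[\tau\{\omega(r)-r\omega'(r)\}-1]/r^2$. By Proposition \ref{prop4}, $\omega(r)-r\omega'(r)$ decreases strictly on $I$ and vanishes at $1/\kappa$. This locates the maximizer, and shows that the maximum exceeds the value $\kappa$ taken at $r=1/\kappa$. The limit follows from \eqref{saturate}.
\end{proof}

\section{Comparison with the additive model}\label{sec7}

Differences of Q-functions determine the optimal policy just as ratios do, and \cite{eguchi} points out the parallel between the $\gamma$-MDE and G-estimation in the additive model. Over many stages the two kinds of information are not equally useful. The following is an elementary consequence of the regret decomposition of Murphy \cite{murphy}, included for comparison.

\begin{proposition}\label{prop5}
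Suppose that in Definition \ref{def1} the procedure receives the functions $\xi_t=V_t-Q_t$ in place of $\rho_t$, $t\ge2$. Then, for every $\kappa\in(0,1)$ and $T\ge2$, the minimax regret lies between $cn^{-1/2}$ and $Cn^{-1/2}$.
\end{proposition}
\begin{proof}
Backward induction gives $\E[\sum_{j\ge t}(Y_j+\xi_j)\mid H_t,A_t]=V_t\le1$. With $\Xi=\sum_{t\ge2}\xi_t$, it follows that $Z=\sum_tY_t+\Xi$ is a pseudo-outcome, and that
\[
\E[\Xi^2]\le2\sum_{t\ge2}\E\Big[\xi_t\sum_{j\ge t}\xi_j\Big]\le2\,\E[\Xi]\le2 .
\]
Thus $e_n(Z)\le(B+\sqrt2)n^{-1/2}$, and Proposition \ref{prop2}(i) gives the upper bound. The pair with absorbing $z_0$ in the proof of Theorem \ref{thm1} exists for every $\kappa$ and has $\xi_t=0$ under both laws. It gives the lower bound.
\end{proof}

As an example, take two treatments and a binary outcome with Q-functions in $[0.2,0.8]$, so that $\kappa=1/4$. Up to logarithmic factors, the minimax regret with known ratios is $\{(8/7)^{T-1}/n\}^{1/2}$ until $T$ reaches about $2.08\log n$. It then bends towards $n^{-1/4}$. Table \ref{table1} evaluates the formula of Corollary \ref{cor2}. Over unrestricted horizons, a regret of $\epsilon$ requires of order $\epsilon^{-4}$ subjects with known ratios, and of order $\epsilon^{-2}$ with known differences.

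\begin{table}[hbtp]
\centering
\caption{Minimax exponents for $m=2$, $\kappa=1/4$ and $T\sim\tau\log n$}\label{table1}
\vspace{2mm}
\begin{tabular}{lccccc}
\hline
$\tau$ & $0$ & $1$ & $2.08$ & $5.06$ & $\to\infty$\\
\hline\hline
Maximizer $r$ & $2$ & $2$ & $2.0$ & $3.0$ & $4$\\
Known ratios & $0.500$ & $0.433$ & $0.361$ & $0.290$ & $0.250$\\
Known differences & $0.500$ & $0.500$ & $0.500$ & $0.500$ & $0.500$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec8}

Policy equivalence keeps everything needed for the decision at its own stage, but it can lose much of what is needed at earlier stages. Under \eqref{bounds} and \eqref{model}, Theorem \ref{thm1} shows that the loss is a bounded factor precisely when the upper bound on the Q-functions is less than twice the lower bound. Theorems \ref{thm1} and \ref{thm2} give its size otherwise. These results do not conflict with the single-stage consistency theorem of \cite{eguchi}. They limit any extension of it that is uniform over the baseline and the number of stages.

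The lower bounds need no oracle, but the upper bounds do. Small errors in the oracle are harmless in Theorem \ref{thm1}. If $\sum_{t\ge2}\sup|\log\hat\rho_t-\log\rho_t|\le\zeta\le1$, then the weights $1/\hat\rho_t$ change $Z$ by at most $2\zeta Z$, and the bound for value search increases by at most $4m\zeta$. We have not determined the minimax regret when the parameters of all stages are unknown, and it may be larger than ${\cal R}(n,T)$. The exact logarithmic factors in Theorem \ref{thm2} also remain open.

\end{document}
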